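# Uniform Convergence Rates of Nearest Neighbor Density Estimates That Use Several Values of k

Claude

*Autonomous unpublished manuscript*

Suppose that $X_1,X_2,\dots$ are independent observations from a law $F$ on $R^d$ with density $f$. Given $x$, arrange the first $n$ of them as $X_{(1)}(x),\dots,X_{(n)}(x)$ by increasing distance from $x$, breaking ties by index, and put $a_k(x)=|X_{(k)}(x)-x|$. With $v$ the volume of the unit ball, the estimate of Loftsgaarden and Quesenberry [1] is

$$\hat f_n(x)=k/\big(nv\,a_k(x)^d\big).\tag{1}$$

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. Let $[f]_\beta$ be the largest $(\beta-\ell)$-Hölder constant of the partial derivatives of $f$ of order $\ell$. Fix $H>0$ and write $\mathscr F_\beta$ for the family of densities with $[f]_\beta\le H$. These densities may vanish. The best uniform rate over $\mathscr F_\beta$, which kernel estimates attain (see [2]), is

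$$(\log n/n)^{\alpha},\qquad \alpha=\beta/(2\beta+d).\tag{2}$$

For nearest neighbor estimates the following is known.

1. Devroye and Wagner [3] proved that (1) is strongly uniformly consistent when $f$ is uniformly continuous, $k/n\to0$ and $k/\log n\to\infty$.

2. For $d=1$ and $\beta\le1$, Chen [4] showed that the best uniform rate of (1) is $n^{-\beta/(3\beta+1)}$ up to logarithmic factors. He gave one density for which no sequence $k_n$ does better. So (1) falls short of (2) by a power of $n$.

3. Faster rates hold under extra assumptions on the small values of $f$. Mack [5] treats an interval on which $f$ is bounded away from zero. Zhao and Lai [6] assume that the derivatives of $f$ decay together with $f$.

Chen's lower bound concerns one formula. It leaves open whether the loss can be repaired by a better use of the $k$ neighbors, by choosing $k$ from the sample, or by combining several values of $k$. We answer these questions for the following class of estimates.

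Fix an even integer $s\ge2$, and let $\varphi(y)$ be the vector of all monomials in $y\in R^d$ of degrees $1,\dots,s-1$. Put

$$S_k(x)=\Big(a_k(x),\ \sum_{i\le k}\varphi\big(X_{(i)}(x)-x\big)\Big).$$

An *$m$-rank estimate of order $s$* is any estimate of the form

$$\hat f_n(x)=\Phi\big(x,S_{k_1}(x),\dots,S_{k_m}(x)\big).\tag{3}$$

The *ranks* $k_1\le\dots\le k_m$ do not depend on $x$. They and the Borel function $\Phi$ are nonrandom, and are otherwise arbitrary for each $n$. For suitable $s$, the case $m=1$ contains (1), the Moore–Yackel estimates [7] whose kernel is a polynomial on the unit ball, and the estimate of [8] with equal weights.

Define

$$\alpha_m=\frac{\beta}{\big(2+\frac1{2^m-1}\big)\beta+d}.$$

Also put $q=\lceil\beta/s\rceil$, $b_1=\dots=b_{q-1}=2s/\beta$ and $b_q=2-2s(q-1)/\beta$. The $b_l$ are positive and sum to 2, so there is a unique $\lambda>1$ with

$$b_1\lambda^{-1}+\dots+b_q\lambda^{-q}=1.\tag{4}$$

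**Theorem.** *There are positive constants $c,C,c_1,C_1$, depending only on $d,\beta,H,s$, with the following property. Let $m=m_n$ be integers with $1\le m\le\log n$, and put*

$$\overline\delta_n=\underline\delta_n=(\log n/n)^{\alpha_m}\qquad\text{if }\beta\le s,$$

$$\overline\delta_n=(\log n/n)^{\alpha}n^{C_1\lambda^{-m}},\qquad \underline\delta_n=(\log n/n)^{\alpha}n^{c_1\lambda^{-m}}\qquad\text{if }\beta>s.$$

*There are $m$-rank estimates of order $s$, using only distances when $s=2$, such that for every $f\in\mathscr F_\beta$*

$$\limsup_n\ \overline\delta_n^{\,-1}\sup_x|\hat f_n(x)-f(x)|\le C\quad a.s.\tag{5}$$

*Conversely, let $\kappa=1/(40\beta+20d)$. For each large $n$, let $\mathscr L_n$ be any nonrandom collection of at most $\exp(n^\kappa)$ $m$-rank estimates of order $s$. Then there is one density $f\in\mathscr F_\beta$ such that*

$$\liminf_n\ \underline\delta_n^{-1}\min_{\hat f_n\in\mathscr L_n}\sup_x|\hat f_n(x)-f(x)|\ge c\quad a.s.\tag{6}$$

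We note three consequences.

a. No one-rank estimate of any fixed order improves on the exponent $\beta/(3\beta+d)$ over $\mathscr F_\beta$, since we may always raise the order to $s\ge\beta$. For Lipschitz densities on the line, Chen's exponent $1/4$ is the first term of the sequence $1/4,\ 3/10,\ 7/22,\ 15/46,\dots$, which tends to $1/3$.

b. The kernel rate (2) can be attained throughout $\mathscr F_\beta$ if and only if

$$m_n\ge\frac{\log\log n}{\log\lambda}-O(1).$$

In particular, no bounded number of ranks suffices. We have $\lambda=2$ when $\beta\le s$. For estimates based on distances alone and $\beta=4$, $\lambda$ is the golden ratio.

c. There are at most $\exp(\log^2n)$ vectors of ranks. So for a given formula, (6) holds even if the ranks are selected by cross-validation, or by an oracle that knows both $f$ and the sample.

The reason for the loss is easiest to see when $\beta\le s$. Where the density is about $t$, a bump of height $\varepsilon$ has radius about $\varepsilon^{1/\beta}$. A rank much below $(t/\varepsilon)^2\log n$ is too noisy to locate it. A rank much above $nt\varepsilon^{d/\beta}$ covers the whole bump, whose moments can be made to vanish. Every level $t$ therefore needs a rank between these two numbers.

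Several ingredients come from elsewhere. Different values of $k$ are used at different density levels in the classifier of [9] and in the journal version of [6]. Extrapolation in the neighbor radii is used for classification in [10]. The recursion $u_{j+1}^2=Nu_j$ below, with its $\log\log$ threshold, is familiar from batched bandit problems [11]. Perturbation by independent random bumps is Assouad's device.

**Proof.** Write $L=\log n$, $F_n$ for the empirical measure, $B(x,r)$ for a closed ball, and $B=B(0,1)$. The letters $c,C$ denote positive constants depending only on $d,\beta,H,s$, and $n$ is always large. We start from the relative deviation inequality of Vapnik and Chervonenkis ([12], Theorem 5.1, with Sauer's bound).

**Lemma 1.** *For a class of sets of Vapnik–Chervonenkis dimension $V$, with probability at least $1-\eta$ every set $D$ of the class satisfies*

$$|F_n(D)-F(D)|^2\le4\max\{F_n(D),F(D)\}\,\big(V\log(2n+1)+\log(8/\eta)\big)/n .$$

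Apply this to the sets $D\cap\{P>u\}$, where $D$ is an open or closed ball and $P$ is a polynomial of degree less than $s$, and integrate over $u$. We obtain an event $E_n$ of probability at least $1-n^{-2}$ on which, for all such $D$ and $P$,

$$\Big|\int_DP\,d(F_n-F)\Big|\le C\sup_D|P|\,\big(\sqrt{F(D)L/n}+L/n\big).\tag{7}$$

Use (7) for the open and the closed ball of radius $a_k(x)$. On $E_n$, for all $x$ and all $k\ge CL$,

$$|nF(B(x,a_k(x)))-k|\le C\sqrt{kL}\le k/2,\tag{8}$$

and at most $C\sqrt{kL}$ observations lie on the boundary of this ball.

**Lemma 2.** *If $f\in\mathscr F_\beta$, then for all $x$ and $r>0$*

$$\sup_{B(x,2r)}f\le C\big(r^{-d}F(B(x,r))+r^\beta\big).$$

*Moreover $f\le C$, and $|\nabla f|\le C$ if $\beta>1$.*

*Proof.* On $B(x,2r)$, $f$ differs from its Taylor polynomial $P$ at $x$ by at most $Cr^\beta$. By equivalence of norms on polynomials, $\sup_{B(x,2r)}|P|\le Cr^{-d}\int_{B(x,r)}|P|$. This gives the inequality. With $r=1$ it also bounds the coefficients of $P$. ∎

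**Lemma 3.** *Let $CL\le k_1\le\dots\le k_q\le n$ and $r_l=a_{k_l}(x)$. There is a Borel function $T(x)$ of $S_{k_1}(x),\dots,S_{k_q}(x)$, depending only on the $r_l$ if $s=2$, with the following property. On $E_n$, whenever $r_{l+1}\ge2r_l$ for all $l<q$,*

$$|T(x)-f(x)|\le C\prod_{l=1}^qr_l^{\beta b_l/2}+C\sqrt{L/k_1}\,\sup_{B(x,r_q)}f.\tag{9}$$

*Proof.* Set $T=0$ unless the radii are positive and separated as stated. Put $\nu=s/2$, $z_l=r_l^2$ and $\pi_l=\prod_{i<l}(r_i/r_l)^s$. We first find polynomials $P_l$ in $|y|^2$ of degree less than $\nu$, with $|P_l|\le C\pi_l$ on $B$, such that

$$\sum_l\int_BP_l(y)P(r_ly)\,dy=P(0)\qquad\text{whenever }\deg P<qs.\tag{10}$$

The mean of $P$ over the sphere of radius $r$ has the form $\sum_{a<q\nu}\gamma_ar^{2a}$, with $\gamma_0=P(0)$. Hence

$$I_{l,e}:=\int_B|y|^{2e}P(r_ly)\,dy=dv\sum_a\frac{\gamma_az_l^a}{d+2e+2a},\qquad 0\le e<\nu .$$

Let $Q(z)=\sum_a\gamma_az^a/\prod_{e<\nu}(d+2e+2a)$. By partial fractions in $a$, each $z_l^jQ^{(j)}(z_l)$ with $j<\nu$ is a fixed linear combination of the $I_{l,e}$.

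Hermite's interpolation formula gives $Q(0)=\sum_l\Omega_l(0)Q_l(0)$. Here $\Omega_l(z)=\prod_{i\ne l}((z-z_i)/(z_l-z_i))^\nu$, and $Q_l$ is the Taylor polynomial of $Q/\Omega_l$ at $z_l$ of degree $\nu-1$. Since $|z_l-z_i|\ge\frac34\max(z_l,z_i)$, we have

$$|\Omega_l(0)|\le C\pi_l,\qquad z_l^j\,|(1/\Omega_l)^{(j)}(z_l)|\le C\quad(j<\nu).$$

Thus $P(0)$ is a linear combination of the $I_{l,e}$ with coefficients at most $C\pi_l$ in absolute value. This proves (10).

Now put

$$T(x)=\sum_l\frac1{nr_l^d}\sum_{i\le k_l}P_l\Big(\frac{X_{(i)}(x)-x}{r_l}\Big).$$

By (7) and (8), the $l$-th term differs from $\int_BP_l(y)f(x+r_ly)\,dy$ by at most

$$C\sqrt{k_lL}/(nr_l^d)\le C\sqrt{L/k_l}\,\sup_{B(x,r_l)}f .$$

By (10) and Taylor's formula, the sum of these integrals is within $C\sum_l\pi_lr_l^\beta$ of $f(x)$. Finally $\pi_lr_l^\beta\le\pi_qr_q^\beta=\prod_ir_i^{\beta b_i/2}$. ∎

We now construct the estimates. Given $\varepsilon>0$, put

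$$N=n\varepsilon^{1+d/\beta}/L.\tag{11}$$

In both applications below, $\varepsilon\to0$, $N\ge1/\varepsilon$, and all ranks are at most $n$. Let $h=\varepsilon^{1/\beta}$ and $u_j=N^{1-2^{-j}}$, so that $u_0=1$ and $u_{j+1}^2=Nu_j$. For $j=1,\dots,p$, let the $j$-th *group* consist of the $q$ ranks $G^{l-1}\lceil Lu_j^2\rceil$, $1\le l\le q$, where $G$ is a large fixed integer.

At $x$, take the largest $j$ such that all radii of the $j$-th group are at most $h$. Let $\tilde f(x)$ be the value of $T(x)$ for this group. If there is no such group, put $j=0$ and $\tilde f(x)=0$.

We work on $E_n$. The radii of the chosen group are separated. Indeed, its ranks satisfy $k_l\ge LN=nh^{\beta+d}$. If $r_{l+1}<2r_l$, then (8) and Lemma 2 give $k_{l+1}\le C(k_l+nh^{\beta+d})\le Ck_l$, which is false for large $G$.

If $j<p$, the largest radius of the next group exceeds $h$. Then $F(B(x,h))\le CLu_{j+1}^2/n=Cu_j\varepsilon h^d$, so $f\le Cu_j\varepsilon$ on $B(x,h)$ by Lemma 2. The error is therefore at most $C\varepsilon$, directly if $j=0$ and by (9) if $j\ge1$. Using (9) also for $j=p$, we get for all $x$

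$$|\tilde f(x)-f(x)|\le C\varepsilon+Cu_p^{-1}\sup_{B(x,h)}f.\tag{12}$$

Suppose first that $\beta\le s$, so $q=1$. Take $p=m$ and $\varepsilon=\overline\delta_n$. The definition of $\alpha_m$ says exactly that $u_m=1/\varepsilon$. The largest rank is $\lceil L\varepsilon^{-2}\rceil=o(n)$, and (12) bounds the error by $C\varepsilon$.

Suppose next that $\beta>s$. Fix $p$ with $\tau:=2^{-p}\le1/(4\beta)$, and put $\xi_j=\lambda^{-j}L$. Let $M$ be the largest integer with $M\le m-q(p+1)$ and $\xi_M\ge D_0$, where $D_0$ is a large constant. If $\lambda^{-M}>\tau\alpha/2$, then $m$ is bounded by a constant. In that case $\overline\delta_n\ge1$ for large $C_1$, and the estimate $0$ suffices. Otherwise take

$$\varepsilon=\big(L\exp(\xi_M)/n\big)^\alpha .$$

Either $M=m-q(p+1)$ or $\xi_M<\lambda D_0$, so $\varepsilon\le C\overline\delta_n$ for large $C_1$. Also $\varepsilon\le n^{-\alpha/2}$, $\exp(\xi_M)\le\varepsilon^{-\tau}$, $N=\exp(\xi_M)/\varepsilon$, and

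$$LN^2\le n\varepsilon^{d/\beta-\tau}=o(n\varepsilon^{(d+1)\tau}).\tag{13}$$

Since $|\nabla f|\le C$, $h\le\varepsilon^\tau$ and $u_p\ge\varepsilon^{\tau-1}$, (12) gives

$$|\tilde f(x)-f(x)|\le C\varepsilon+C\varepsilon^{1-\tau}f(x).\tag{14}$$

Where $\tilde f(x)\le\varepsilon^\tau$, we keep $\tilde f(x)$. By (14) its error is at most $C\varepsilon$.

For the other points we add the ranks $\lceil LU_j^2\rceil$, $1\le j<M+q$, where $U_j=N\exp(-\xi_j)$. There are at most $m$ ranks in all, and by (13) they are $o(n)$. Let $t=\tilde f(x)>\varepsilon^\tau$. As $U_0<1$ and $U_M=1/\varepsilon$, there is an $i$ with $0\le i<M$ and

$$U_i<\min(t,1)/\varepsilon\le U_{i+1}.$$

We estimate $f(x)$ by $T(x)$, formed from the added ranks with indices $i+1,\dots,i+q$.

By (14), $t/4\le f\le3t$ on $B(x,c\varepsilon^\tau)$. By (8) and (13), this ball contains the $q$ neighborhoods, so $r_l^d$ lies between two constant multiples of $LU_{i+l}^2/(nt)$. The radii are separated for large $D_0$, because $\xi_{i+l}-\xi_{i+l+1}\ge(\lambda-1)\lambda^{-q}D_0$. Also

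$$r_l^d\le Ch^d\,U_{i+l}^2/(NU_i)=Ch^d\exp(\xi_i-2\xi_{i+l}).$$

By (4), $\sum_lb_l(\xi_i-2\xi_{i+l})=0$. So the first term of (9) is at most $Ch^\beta=C\varepsilon$. The second is at most $Ct/U_{i+1}\le C\varepsilon$.

In all cases the error is at most $C\overline\delta_n$ on $E_n$, uniformly in $x$. The Borel–Cantelli lemma gives (5).

The converse needs two more lemmas. The first shows that sample moments cannot separate two nearly uniform laws with equal moments, whatever the sample size.

**Lemma 4.** *There is $c_*>0$ with the following property. Let $D\subset B$ be a Borel set containing a ball of radius $w$. Let $p_0,p_1$ be probability densities on $D$ with $\int\varphi p_0=\int\varphi p_1$ and $p_0,p_1\ge(1-\eta)/|D|$, where $0<\eta\le c_*w^{2s+d}$. Then for every $K$, the laws of $\sum_{i\le K}\varphi(Y_i)$ under independent sampling from $p_0$ and from $p_1$ are within $1/(4q)$ in total variation.*

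*Proof.* Let $W_j$ be the sum of $j$ independent copies of $\varphi(Y)$, with $Y$ uniform on $B$. The vectors $\partial_i\varphi(y)$, $y\in B$, span the whole space, since no nontrivial combination of the coordinates of $\varphi$ is constant. So for some $j$ the polynomial map $(y_1,\dots,y_j)\mapsto\sum\varphi(y_i)$ is a submersion at one point, and hence almost everywhere. For this $j$, $W_j$ has a density.

Prokhorov's theorem (see [13] for the multivariate form) states that standardized sums of i.i.d. square integrable vectors converge to the normal law in total variation, provided one of the sums has a density. Hence there is $j_0$ such that for all $j\ge j_0$ and all $z$,

$$d_{TV}(W_j,W_j+z)\le1/(12q)+C|z|/\sqrt j.\tag{15}$$

Write $p_a=(1-\eta)/|D|+\eta p_a'$ for $a=0,1$. Couple the two samples as follows. With probability $1-\eta$, the $i$-th points are one common uniform point of $D$. Otherwise they are drawn from $p_0'$ and $p_1'$.

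Let $K_0$ be a large constant. If $Kw^d\le K_0$, the samples differ with probability at most $K\eta\le c_*K_0$. If $Kw^d>K_0$, let $j$ be the number of common points in the ball of radius $w$. It is binomial with mean at least $Kw^d/2$, so $j\ge Kw^d/4\ge j_0$ except with probability $1/(12q)$.

Change coordinates so that this ball becomes $B$. Both sums undergo the same invertible affine map, and now $|\varphi|\le Cw^{-s}$ on $D$. The difference $Z$ of the two sums has independent centered terms, so $E|Z|^2\le C\eta Kw^{-2s}$. Condition on everything but the positions of the $j$ points and apply (15). The distance is at most $1/(6q)+C(\eta w^{-2s-d})^{1/2}$. A small $c_*$ settles both cases. ∎

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to 1 for $|y|\le1/2$ and to 0 for $|y|\ge3/4$. For $\rho_1,\dots,\rho_{q-1}\in(0,1]$, put $\Pi=\prod_{l<q}\rho_l^{-s}$ and

$$\psi(y)=\Big(\prod_{e=0}^{\nu-1}\frac{y\cdot\nabla+d+2e}{d+2e}\Big)\Big[\chi(y)\prod_{l=1}^{q-1}\big(1-|y|^2/\rho_l^2\big)^{\nu}\Big],\qquad\nu=s/2 .$$

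Empty products equal 1. Expanding the bracket shows that $\psi$ and its derivatives of order at most $\beta+1$ are bounded by $C\Pi$, and that

$$\psi(0)=1,\qquad|\psi(y)|\le C\prod_{l=1}^{q-1}(1+|y|/\rho_l)^s.\tag{16}$$

Moreover

$$\int_{|y|\le\rho}\psi P=0\qquad\text{for }\deg P<s,\quad\rho\in\{\rho_1,\dots,\rho_{q-1},1\}.\tag{17}$$

Since $\psi$ is radial, it suffices to check (17) for $P=|y|^{2e}$ with $e<\nu$. The $\nu$ operators commute, and $|y|^{2e}(y\cdot\nabla+d+2e)g=\operatorname{div}(y|y|^{2e}g)$. The boundary term in the divergence theorem is zero, because the bracket vanishes to order $\nu$ on $|y|=\rho$ and only $\nu-1$ other operators act on it.

Let $0<\rho_0\le1$ and $0<w\le1/2$, with $w=1/2$ if $q=1$. Put

$$V=\{y\in B:\ |y|\le\rho_0\ \text{ or }\ \big||y|-\rho_l\big|\le w\text{ for some }1\le l<q\}.$$

Up to a null set, $B\setminus V$ consists of at most $q$ shells $\{r_-<|y|<r_+\}$. Call such a shell *thick* if $r_+-r_-\ge w$ and $r_+\ge2\rho_0$. The *record* of a sample from $B$ consists of the positions of the points outside the thick shells, together with the number of points and the sum of $\varphi$ in each thick shell.

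**Lemma 5.** *Let $0<\zeta\le cw^{3s+2d}/\Pi$, with $c$ small. Consider $K$ independent points of $B$, all with density $1/v$ or all with density $(1+\zeta\psi)/v$. For any test based on their record, the two error probabilities have sum at least*

$$\frac1{16}\exp\Big\{-CK\zeta^2\Big(\rho_0^d\sup_{|y|\le2\rho_0}\psi^2+(q-1)w\Pi^2\Big)\Big\}.\tag{18}$$

*Proof.* On each thick shell $D$, replace $\psi$ by its $L^2(D)$ projection $P$ onto the polynomials of degree less than $s$. Call the resulting function $\tilde\psi$.

We have $\|P\|_{L^2(D)}\le C\Pi$, and $D$ contains a ball of radius $w/3$. Hence $|\tilde\psi|\le Cw^{-s-d}\Pi$. The densities $(1+\zeta\psi)/v$ and $(1+\zeta\tilde\psi)/v$ agree outside the thick shells, and give each thick shell the same mass and the same integral of $\varphi$. Condition on which points fall in which shell, and apply Lemma 4 to each shell. The laws of the record under these two densities are then within $1/4$ in total variation.

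Next we bound $\int\tilde\psi^2$. The inner radius of a thick shell $D$ is $\rho_0$ or some $\rho_l+w$; lower it to $0$ or $\rho_l$ respectively. The outer radius is 1 or some $\rho_{l'}-w$; in the latter case raise it to $\rho_{l'}$. The enlarged shell $D'$ is at most three times as thick as $D$, and $D'\setminus D\subset V$.

Along each ray, $P^2r^{d-1}$ is a polynomial in $r$ of bounded degree, so $\|P\|_{L^2(D')}\le C\|P\|_{L^2(D)}$. By (17),

$$\int_DP^2=\int_D\psi P=-\int_{D'\setminus D}\psi P\le C\|\psi\|_{L^2(V)}\|P\|_{L^2(D)} .$$

Thus $\int_DP^2\le C\int_V\psi^2$. The complement of the thick shells lies in $B(0,2\rho_0)$, apart from a set of volume at most $C(q-1)w$. Therefore $\int\tilde\psi^2$ is at most $C$ times the inner parenthesis in (18).

Suppose the test rejects uniformity with probability at least $1/2$ under $(1+\zeta\psi)/v$, since otherwise (18) is trivial. Under $(1+\zeta\tilde\psi)/v$ it then rejects with probability at least $1/4$. By the Cauchy–Schwarz inequality, under $1/v$ it rejects with probability at least $\frac1{16}(1+\zeta^2v^{-1}\int\tilde\psi^2)^{-K}$. ∎

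We now build a random density, which does not depend on $n$. Fix a small $t_0\le1$. Take translates with disjoint supports of the functions $t\chi$, for $t=t_0,t_0/2,t_0/4,\dots$. Add a multiple of one very wide dilate of $\chi$, supported elsewhere, to make the total mass 1. This gives a density $f_0$ with $[f_0]_\beta\le H/2$. For each of these *levels* $t$, it equals $t$ on a ball of diameter 1.

Put $\theta=1/(8\beta)$, and let $\sigma>0$ be small in terms of $d,\beta,s$. Let $\varepsilon$ run over the powers of 2 below a small constant $\varepsilon_0$. Put $w=\varepsilon^{5qs\sigma}$ if $q>1$, and $w=1/2$ if $q=1$. A *type of height $\varepsilon$* is a tuple $(t,h,\rho_1,\dots,\rho_{q-1})$ in which $t$ is a level, $h$ is a power of 2, each $\rho_l\in(0,1]$ is 1 or a multiple of $w/2$, and

$$h\le\varepsilon^{4\theta},\qquad C_2\,\varepsilon\Pi\le\min(t,h^\beta).\tag{19}$$

Here $C_2\ge1$ is so large that the bump $g(x)=\varepsilon\psi(x/h)$ satisfies $|g|\le t/2$ and $[g]_\beta\le H/4$. The number of types of height $\varepsilon$ is at most $C\log^2(1/\varepsilon)(3/w)^{q-1}\le\varepsilon^{-\theta}$.

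Give each type a row of $J=\lceil\varepsilon^{-2\theta}\rceil$ adjacent segments of length $3h$, on a fixed diameter of the ball of level $t$. Call their midpoints the *sites* of the type. All rows together have length at most $6\sum_\varepsilon\varepsilon^\theta<1$, so they can be placed without overlap. With independent fair coins $\omega_z\in\{0,1\}$, put

$$f(x)=f_0(x)+\sum_z\omega_zg_z(x-z),$$

where $g_z$ is the bump belonging to the type of the site $z$. The bumps have integral zero and disjoint supports, and their derivatives of order less than $\beta$ tend uniformly to zero with $\varepsilon$. At most two bumps enter any difference quotient. Hence $f\in\mathscr F_\beta$ for every outcome of the coins. The observations are drawn from this $f$.

Fix $n$, and let $\varepsilon$ be the power of 2 in $(c_2\underline\delta_n/2,\,c_2\underline\delta_n]$, where $c_2\le1$ is chosen below. Take $c_1=\sigma\alpha^2\lambda^{-q}/8$ and define $N$ by (11). Then $\varepsilon\le n^{-\alpha/2}$, and $N\varepsilon$ is bounded below.

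For a type of height $\varepsilon$, each ball $B(z,h)$ about one of its sites has expected count $\mu=nvth^d\ge cLN$. On $E_n$ it therefore holds at most $2\mu$ observations. We claim that *for any ranks $k_1\le\dots\le k_m$, there are a type of height $\varepsilon$ and a number $\rho_0$ such that:*

(A) *On $E_n$, for every site $z$ of the type and every $j$ with $a_{k_j}(z)\le h$, we have $(X_{(k_j)}(z)-z)/h\in V$.*

(B) *Lemma 5 applies with $\zeta=\varepsilon/t$, and for $K\le2\mu$ the bound (18) is at least $\varepsilon^\theta/16$.*

We shall use large constants $A$ and $A'$. They are chosen in this order and before $c_2$, and the constants $c,C$ do not depend on these three.

In each of the two cases below we select a number $u\ge1$ with $A\varepsilon u\le t_0$. We let $t$ be the level in $[A\varepsilon u,2A\varepsilon u)$, so that $\zeta\le1/(Au)$. Once $h$ is chosen, we put

$$\rho_0^d=\min(1,\,C_0Lu^2/\mu).$$

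If $\rho_0<1$, then $nF(B(z,\rho_0h))\ge C_0Lu^2/2$. So for a large constant $C_0$, (7) shows that all ranks up to $Lu^2$ satisfy (A). If $\rho_0=1$ this is trivial. Ranks of at least $4\mu$ satisfy (A) vacuously.

Our choices will also satisfy $\rho_l^d\ge\min(1,Lu^2/\mu)$ for $1\le l<q$. By (16), $|\psi|\le C$ on $B(0,2\rho_0)$. For large $A$, the first term in the exponent of (18) is then at most

$$C\mu\rho_0^d/(Au)^2\le CL/A^2\le(\theta/2)\log(1/\varepsilon).\tag{20}$$

*Case 1: $\beta\le s$.* Put $u_0=1$, $u_j=\max(1,\sqrt{k_j/L})$ for $1\le j\le m$, and $u_{m+1}=\infty$. Let $i\ge0$ be the first index with $u_{i+1}^2>A'Nu_i$, and take $u=u_i$. By induction and the definition of $\alpha_m$,

$$u\le(A'N)^{1-2^{-i}}\le A'N^{1-2^{-m}}\le A'/\underline\delta_n .$$

So $A\varepsilon u\le AA'c_2\le t_0$ for small $c_2$.

Let $h$ be the smallest power of 2 with $h^\beta\ge C_2\varepsilon$. Here $\Pi=1$, so (19) and the hypothesis of Lemma 5 hold for large $A$. Now (B) follows from (20). Also $\mu\le CALNu$, so for large $A'$ every rank after $k_i$ exceeds $4\mu$. The other ranks are at most $Lu^2$. This proves (A).

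*Case 2: $\beta>s$.* Put $u_0=\varepsilon^{\sigma-1}$ and $u^*=t_0/(A\varepsilon)$. List the numbers $\sqrt{k_j/L}$ that lie in $(u_0,u^*)$ as $u_1\le u_2\le\cdots$, and continue the list by repeating $u^*$. Put $\xi_j=\log(N/u_j)$ and $\xi^*=\log(N/u^*)$. We first show that for some $i\ge0$,

$$\xi_i\ge\sum_{l=1}^qb_l\xi_{i+l}+A'.\tag{21}$$

If not, then $\xi_i+A'<\sum_lb_l(\xi_{i+l}+A')$ for all $i$. Since $\xi_j=\xi^*$ for $j>m$, this forces $\xi^*+A'>0$. Backward induction with (4) gives $\xi_j+A'\le\lambda^{m+q-j}(\xi^*+A')$ for $0\le j\le m+q$. Hence

$$\sigma\alpha L/4\le\log(u^*/u_0)=\xi_0-\xi^*\le\lambda^{m+q}(\xi^*+A').$$

But $\xi^*=\log\big(An\varepsilon^{1/\alpha}/(t_0L)\big)$, so $\xi^*+A'\le c_1\lambda^{-m}L/\alpha$ for small $c_2$. The right side above is then at most $\sigma\alpha L/8$, a contradiction.

Take $i$ as in (21) and $u=u_i$. Let $h$ be the largest power of 2 with $\mu\le Lu_{i+q}^2/4$. For $1\le l<q$, let $\rho_l$ be the smallest permitted value with $\rho_l^d\ge\min(1,Lu_{i+l}^2/\mu)$. Writing $\rho_q=1$, we have for $1\le l\le q$

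$$(h\rho_l)^d\ge cLu_{i+l}^2/(nt)\ge cA^{-1}\varepsilon^{d/\beta}\exp(\xi_i-2\xi_{i+l}).$$

So by (21), for large $A'$,

$$h^\beta/\Pi=\prod_{l=1}^q(h\rho_l)^{\beta b_l/2}\ge\big(c\exp(A')/A\big)^{\beta/d}\varepsilon\ge C_2\varepsilon .$$

All the $u_j$ lie between $\varepsilon^{\sigma-1}$ and $\varepsilon^{-1}$. For small $\sigma$ it follows that

$$h^d=O(\varepsilon^{d/\beta-\sigma}),\qquad\Pi\le\varepsilon^{-2qs\sigma},\qquad\zeta\Pi\le\varepsilon^{1/2}=o(w^{3s+2d}).$$

Thus (19) and the hypothesis of Lemma 5 hold. The second term in the exponent of (18) is at most $C\mu\zeta^2w\Pi^2\le CL\varepsilon^{(qs-2)\sigma}$, which tends to zero because $qs\ge4$. With (20), this proves (B).

A rank $k$ strictly between $Lu^2$ and $4\mu$ must equal $Lu_{i+l}^2$ for some $1\le l<q$. If $\rho=a_k(z)/h\le1$, then (8) gives

$$\mu\rho^d\big(1+O(\zeta\Pi)\big)=k\big(1+O(1/u_0)\big).$$

Hence $|\rho-\rho_l|\le w/2+O(\varepsilon^{1/2})\le w$. This proves (A), and the claim holds in both cases.

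It remains to deduce (6). Fix one estimate in $\mathscr L_n$ and take the type that the claim assigns to its ranks. Let $z_1,\dots,z_J$ be the sites of this type, in order, and put $B_j=B(z_j,h)$.

Let $\mathscr G$ be generated by the coins of all other sites and by the following information on each of $X_1,\dots,X_n$: the index $j$ if the point lies in $B_j$, and the point itself if it lies in none of these balls. Bumps have integral zero. So, given $\mathscr G$, the pairs formed by $\omega_{z_j}$ and the points in $B_j$ are independent over $j$, and the coins are still fair. After $B_j$ is rescaled to $B$, each pair is the testing problem of Lemma 5.

A large neighborhood of one site may cut through the ball of another, and we remove this interaction next. Join $j$ to $j-e$ and $j+e$ (when these indices exist) if $e\ge1$ and one of the $m$ radii at $z_j$ lies between $(3e-1)h$ and $(3e+1)h$. The spheres of radii $(3e\pm1)h$ about $z_j$ cut none of the balls, so $\mathscr G$ determines the number of observations inside them. Hence $\mathscr G$ determines this graph. It has at most $2mJ$ edges. By Turán's theorem it has an independent set $I$, which we choose $\mathscr G$-measurably, with $|I|\ge J/(4m+1)$.

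Now reveal $\mathscr G$, all points in the balls $B_j$ with $j\notin I$, and the records of the balls with $j\in I$. On $E_n$ these data determine $\hat f_n(z_j)$ almost surely for each $j\in I$, for the following reasons.

- If the $k$-th neighbor of $z_j$ lies in $B_j$, then by (A) it lies outside the thick shells. So $S_k(z_j)$ can be read from the record.
- Otherwise each ball indexed by $I$ is wholly inside or wholly outside the neighborhood. It contributes to $S_k(z_j)$ only through its count and its sum of $\varphi$, both of which the record determines.

We have $f(z_j)=t+\varepsilon\omega_{z_j}$. If $E_n$ occurs and the error at every site of the type is less than $\varepsilon/2$, then a fixed function of the revealed data recovers all the coins indexed by $I$.

Condition on $\mathscr G$, on the $\mathscr G$-measurable event that every $B_j$ holds at most $2\mu$ points. By (B), the best guess of one coin from its own record fails with probability at least $\varepsilon^\theta/32$. By independence, the best joint guess succeeds with probability at most

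$$(1-\varepsilon^\theta/32)^{J/(4m+1)}\le\exp\big(-\varepsilon^{-\theta}/(160L)\big).$$

Here $\varepsilon^{-\theta}\ge n^{\theta\alpha/2}=n^{5\kappa/4}$. So the probability that some member of $\mathscr L_n$ has error less than $\varepsilon/2$ at all sites of height $\varepsilon$ is at most

$$n^{-2}+\exp\big(n^\kappa-n^{5\kappa/4}/(160L)\big).$$

This is summable in $n$. By the Borel–Cantelli lemma, (6) holds with the constant $c_2/4$, almost surely for the joint law of the coins and the sample. By Fubini's theorem it holds almost surely for some fixed outcome of the coins, that is, for one $f\in\mathscr F_\beta$. The theorem is proved. ∎

**Remark.** The lower bound requires the same ranks at every $x$. If $k$ could be the number of observations within distance $h$ of $x$, then $k$ itself would give a kernel estimate. The order $s$ is fixed, so non-polynomial kernels and general weightings of the neighbors are not covered. The estimates in (5) use $\beta$ and $H$. For $\beta>s$ the theorem determines the loss in the exponent only up to a constant factor, which is enough to determine the required number of ranks up to an additive constant.

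## References

[1] Loftsgaarden, D. O. and Quesenberry, C. P., A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965), 1049–1051.

[2] Stone, C. J., Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in Recent Advances in Statistics, Academic Press (1983), 393–406.

[3] Devroye, L. P. and Wagner, T. J., The strong uniform consistency of nearest neighbor density estimates, Ann. Statist. 5 (1977), 536–540.

[4] Chen Xiru, Uniform convergence rates of the nearest neighbor density estimates, J. Math. Res. Exposition 3 (1983), no. 1.

[5] Mack, Y. P., Rate of strong uniform convergence of k-NN density estimates, J. Statist. Plann. Inference 8 (1983), 185–192.

[6] Zhao, P. and Lai, L., Analysis of KNN density estimation, IEEE Trans. Inform. Theory 68 (2022); arXiv:2010.00438.

[7] Moore, D. S. and Yackel, J. W., Consistency properties of nearest neighbor density function estimators, Ann. Statist. 5 (1977), 143–154.

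[8] Biau, G., Chazal, F., Cohen-Steiner, D., Devroye, L. and Rodríguez, C., A weighted k-nearest neighbor density estimate for geometric inference, Electron. J. Stat. 5 (2011), 204–237.

[9] Gadat, S., Klein, T. and Marteau, C., Classification in general finite dimensional spaces with the k-nearest neighbor rule, Ann. Statist. 44 (2016), 982–1009.

[10] Okuno, A. and Shimodaira, H., Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate, Adv. Neural Inf. Process. Syst. 33 (2020); arXiv:2002.03054.

[11] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E., Batched bandit problems, Ann. Statist. 44 (2016), 660–681.

[12] Boucheron, S., Bousquet, O. and Lugosi, G., Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005), 323–375.

[13] Bally, V. and Caramellino, L., Asymptotic development for the CLT in total variation distance, Bernoulli 22 (2016), 2442–2485.

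## 使用多个 k 值的最近邻密度估计的一致收敛速度

**中文摘要**

考虑 $R^d$ 上允许取零值的 $\beta$ 阶 Hölder 密度类，以及形如 (3) 的估计：它在点 $x$ 处的值是 $x$、$m$ 个最近邻距离和相应近邻的低于 $s$ 次的样本矩的任意可测函数。这里 $s$ 为固定偶数，$m\le\log n$，且 $k_1,\dots,k_m$ 不随 $x$ 改变。当 $\beta\le s$ 时，这类估计在该密度类上的最优一致强收敛速度恰为 $(\log n/n)^{\alpha_m}$，其中 $\alpha_m=\beta/\{(2+1/(2^m-1))\beta+d\}$。对任意 $\beta>0$，能达到核估计速度的充要条件是 $m\ge\log\log n/\log\lambda-O(1)$，其中 $\lambda$ 由 (4) 确定。即使依据样本从至多 $\exp(n^\kappa)$ 个预先给定的这类估计中挑选一个（$\kappa$ 见定理），下界仍然成立。
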